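# Group Probabilistic Envelope Constraints: Comprehensive Robust Counterparts and the Limits of Their Accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** A probabilistic envelope constraint limits, for every $s\ge0$, the probability of a violation larger than $s$. Xu, Caramanis and Mannor proved that for one linear inequality, under ellipsoidal or mean-variance noise, it is equivalent to a comprehensive robust constraint. They left open groups of inequalities with general correlation. We construct a comprehensive robust counterpart for every group and all noise with finite mean. It is exact whenever the envelope constraint is jointly convex in the decision and the right-hand sides, so it contains the earlier equivalence. Otherwise it is a relaxation with an explicit, dimension-free guarantee. To first order in small probabilities, the guarantee is the Hardy–Littlewood transform of the permitted tail multiplied by $1$, $1/2$, $1/e$ or $1/4$, for general, log-concave, Gaussian or mean-variance noise. Under boundedness, integrability and computability assumptions, it is attained within $\epsilon$ in randomized time polynomial in the input and $1/\epsilon$. None of the four constants can be improved by a convex relaxation or, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, by a polynomial-time algorithm. The lower bounds hold, respectively, for all tails, continuous convex tails, completely monotone tails, and mixtures of inverse-square tails. For log-concave and mean-variance noise, a modified transform extends the first-order matching bounds to every envelope.

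*Subject classifications:* Programming: stochastic; Analysis of algorithms: computational complexity.

## 1. Introduction

A chance constraint controls how often a requirement fails, and is silent on how badly. The *probabilistic envelope constraint* of Xu et al. (2012) controls both, by prescribing a confidence $\mathfrak P(s)$ for each size $s$ of violation. For a group of $m$ linear inequalities with noise vectors $\boldsymbol\delta_i^r$, it reads

$$
\inf_{\mathbb P\in\mathcal P}\ \mathbb P\big[(\mathbf a_i+\boldsymbol\delta_i^r)^\top\mathbf x\ge b_i-s,\ \ i=1,\dots,m\big]\ \ge\ \mathfrak P(s),\qquad\forall s\ge0, \tag{1}
$$

where $\mathcal P$ is the set of noise distributions considered possible.

The main result of Xu et al. (2012, Theorems 4–6) concerns $m=1$. If the noise is ellipsoidal, or is specified by its mean and covariance, then (1) is equivalent to a *comprehensive robust constraint* in the sense of Ben-Tal et al. (2006). This is a deterministic convex constraint that tolerates larger violations for larger disturbances.

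Many applications need several inequalities to hold together. Xu et al. solve the case in which all rows have identical noise, approximate a two-sided Gaussian case, and observe that general correlation appears difficult. In this paper we determine how much of the equivalence survives. We allow any number of rows and any correlation, in the following models.

**Condition 1 (Noise Models).** We have $\boldsymbol\delta_i^r=H_i\boldsymbol\zeta^r$ for arbitrary matrices $H_i\in\mathbb R^{n\times d}$. The law of $\boldsymbol\zeta^r$ lies in a non-empty set $\mathcal P$ of one of four kinds.

- *General:* any set of laws with finite mean.
- *Log-concave:* any set of log-concave laws, symmetric or not.
- *Gaussian:* the single law $\mathcal N(0,I)$.
- *Mean-variance:* all laws with mean $0$ and covariance $I$.

We construct a comprehensive robust constraint that is implied by (1). It is equivalent to (1) whenever (1) is jointly convex in $(\mathbf x,\mathbf b)$. In all cases, its solutions are violated by more than $s$ with probability at most $h(p)$. Here $p$ is the Hardy–Littlewood transform of $1-\mathfrak P$ at $s$, defined in (3), and $h$ is given in Table 1. For the envelopes specified in Section 5, no convex relaxation can guarantee less than $\underline h(p)$, and doing so by any algorithm is NP-hard.

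| Model | Guarantee $h(p)$ | Lower bound $\underline h(p)$ | Constant $\chi$ |
|---|---|---|---|
| General | $p$ | $\min\{1,p\}$ | $1$ |
| Log-concave | $1-e^{-1}(1-p)^{1-1/p}$ | $1-e^{-p/2}$ | $1/2$ |
| Gaussian | $1-\Phi\big(\varphi(\Phi^{-1}(1-p))/p\big)$ | $1-e^{-p/e}$ | $1/e$ |
| Mean-variance | $p/(4(1-\gamma))$ | $\min\{1,p/4\}$ | $1/4$ |

**Table 1.** Here $\gamma=1-\mathfrak P(0)$. In the two middle rows the formula for $h$ applies when $0<p<1$, with $h(0)=0$ and $h(p)=1$ for $p\ge1$. In every row both bounds are $(\chi+o(1))p$ as $p,\gamma\to0$.

As an illustration, take Gaussian noise and $\mathfrak P(s)=1-\gamma e^{-\alpha s}$ with $\gamma\to0$. Solutions of the counterpart respect the permitted tail up to a factor $1+o(1)$ at all levels $s\ge1/\alpha$. They satisfy the whole envelope once the right-hand sides are lowered by $(1/e+o(1))/\alpha$. Replacing $1/e$ by a smaller constant is NP-hard, even for independent rows.

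Earlier exact results need special structure. Yang and Xu (2016) extend the mean-variance equivalence to constraint functions that are quasi-convex in the noise. A group is described by a minimum of affine functions, which generally lacks this property. Convexity is known for one row with symmetric log-concave noise (Lagoa et al. 2005; see also Bobkov 2010) and for two-sided Gaussian constraints (Lubin et al. 2016). It is also known for certain moment models (Hanasusanto et al. 2017, Xie and Ahmed 2018).

For general joint chance constraints, Nemirovski and Shapiro (2006), Chen et al. (2010) and Zymler et al. (2013) give safe approximations. The last becomes essentially exact after a non-convex optimization over scaling parameters. Hardness results appear in Hanasusanto et al. (2017), Xie and Ahmed (2020) and Xie et al. (2022). Xie and Ahmed (2020) also give a bicriteria approximation for covering problems. We know of no earlier matching upper and lower bounds for (1).

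Several of our tools are established ones. Relaxing first-order stochastic dominance to second-order dominance is due to Dentcheva and Ruszczyński (2004) and Noyan et al. (2006). Our guarantee in the general model combines this relaxation with the classical Hardy–Littlewood transform (see Blackwell and Dubins 1963). Khribch and Chérief-Abdellatif (2026) study related convex-order bounds under a tail envelope. Using Ehrhard's inequality to compare quantiles and means of convex functions follows Kwapień (1994) and Paouris and Valettas (2018).

The numbers $2$, $e$ and $4$ are the factors relating value-at-risk to expected shortfall for uniform, exponential and inverse-square tails (Li and Wang 2023). Our geometric lower bound in the general model is akin to the asymptotic agreement of the worst cases of these two risk measures (Puccetti and Rüschendorf 2014). The idea of encoding Label Cover by linear equations is taken from geometric inapproximability (Guruswami et al. 2016).

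### Organization

Section 2 formulates the problem. Section 3 gives the counterpart and its guarantees, and Section 4 treats computation. Section 5 presents the lower bounds, and Section 6 extends them to envelopes of arbitrary shape. The longer proofs are in the appendices.

### Notation

Vectors are in boldface, and a superscript $r$ marks the noise. We write $\Delta_m$ for the probability simplex, $\mathbf 1$ for the vector of ones, $\mathbf e_i$ for a unit vector, and $y_+=\max\{y,0\}$. The standard normal density and distribution function are $\varphi$ and $\Phi$.

## 2. Formulation and motivating examples

Throughout, $\mathfrak P:\mathbb R^+\to(0,1]$ is non-decreasing and right-continuous. We call $\mathfrak Q=1-\mathfrak P$ the *permitted tail*, and put $\gamma=\mathfrak Q(0)<1$.

Let $z_i=\mathbf a_i^\top\mathbf x-b_i$ be the nominal slack of row $i$. The violation of the group and its worst-case tail are

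$$
L_{\mathbf z,\mathbf x}(\boldsymbol\zeta)=\max_i\big(-z_i-\mathbf x^\top H_i\boldsymbol\zeta\big),\qquad
V_{\mathbf z,\mathbf x}(s)=\sup_{\mathbb P\in\mathcal P}\mathbb P\big[L_{\mathbf z,\mathbf x}(\boldsymbol\zeta^r)>s\big].
$$

When the data $(\mathbf a_i,b_i)$ are fixed, we write $L_{\mathbf x}$ and $V_{\mathbf x}$. Constraint (1) says that $(\mathbf z,\mathbf x)$ belongs to

$$
\mathcal Z=\{(\mathbf z,\mathbf x)\in\mathbb R^m\times\mathbb R^n:\ V_{\mathbf z,\mathbf x}(s)\le\mathfrak Q(s)\ \ \forall s\ge0\}.
$$

This set contains the origin and does not depend on $(\mathbf a_i,b_i)$. Given a rational polytope $X\subseteq[-1,1]^n$, the *envelope program* is

$$
\text{Minimize: }\ \mathbf c^\top\mathbf x\qquad\text{Subject to: }\ \mathbf x\in X\ \text{ and (1)}. \tag{2}
$$

Our bounds use the integrated tail and the *Hardy–Littlewood transform*,

$$
G(t)=\int_t^\infty\mathfrak Q(y)\,dy,\qquad \mathfrak Q^*(s)=\inf_{0\le t\le s}\frac{G(t)}{s-t}\quad(s>0). \tag{3}
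$$

Here $0/0=0$ and $a/0=\infty$ for $a>0$. For any other non-increasing function $S\ge0$, we define $G_S$ and $S^*$ in the same way.

### 2.1. Example 1: Portfolio Optimization

A portfolio $\mathbf x$ must reach the value $b_i$ at each of $m$ review dates. Cumulative returns at different dates are correlated but not identical, and (1) controls the largest shortfall over all dates. For the exponential tail,

$$
\mathfrak Q(s)=\gamma e^{-\alpha s},\qquad
\mathfrak Q^*(s)=\begin{cases}\gamma/(\alpha s)&\text{if }\alpha s\le1,\\ e\,\mathfrak Q(s)&\text{if }\alpha s\ge1.\end{cases} \tag{4}
$$

The infimum in (3) is attained at $t=(s-1/\alpha)_+$.

### 2.2. Example 2: Robust Regression

In regression with noisy regressors, one may ask that all residuals lie within a common tolerance. Each observation contributes two rows, and instrument errors correlate the observations. If only two moments are known, the natural tail is the inverse-square one:

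$$
\mathfrak Q(s)=\frac{\gamma}{(1+\alpha s)^2},\qquad
\mathfrak Q^*(s)=\begin{cases}\gamma/(\alpha s)&\text{if }\alpha s\le1,\\ 4\,\mathfrak Q(s)&\text{if }\alpha s\ge1.\end{cases} \tag{5}
$$

Here the infimum is attained at $t=(s-1/\alpha)_+/2$.

## 3. Deterministic re-formulation of group envelope constraints

We first define the counterpart and say when it is exact. We then bound its error in each model.

### 3.1. Comprehensive robust constraints for a group

Let the adversary choose a convex combination of the rows as well as a disturbance:

$$
\Big(\sum_i\lambda_i\mathbf a_i+\boldsymbol\delta\Big)^{\!\top}\mathbf x\ \ge\ \sum_i\lambda_ib_i-f(\boldsymbol\lambda,\boldsymbol\delta),\qquad\forall\boldsymbol\lambda\in\Delta_m,\ \boldsymbol\delta\in\mathbb R^n. \tag{6}
$$

As in the duality theory of convex risk measures (see Ben-Tal et al. 2010), we use the smallest penalty that excludes no solution of (1):

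$$
f(\boldsymbol\lambda,\boldsymbol\delta)=\sup_{(\mathbf z,\mathbf x)\in\mathcal Z}\big(-\boldsymbol\lambda^\top\mathbf z-\boldsymbol\delta^\top\mathbf x\big)\in[0,\infty].
$$

It depends only on the noise and the envelope.

**Theorem 1 (Exactness).** *Under Condition 1, Constraint (1) implies (6). The two are equivalent for all data $(\mathbf a_i,b_i)$ if and only if $\mathcal Z$ is convex.*

The set $\mathcal Z$ is convex in the settings of Theorems 4–6 of Xu et al. (2012), so there (6) has the same solutions as their counterparts. For $\gamma\le1/2$ it is also convex in the settings of Lagoa et al. (2005) and Lubin et al. (2016).

### 3.2. Probabilistic bounds of the counterpart

We now drop convexity. Call $\Gamma:\mathbb R^+\to[0,\infty]$ an *excess bound* if

$$
\mathbb E_{\mathbb P}(L_{\mathbf z,\mathbf x}-t)_+\le\Gamma(t)\qquad\text{for all }(\mathbf z,\mathbf x)\in\mathcal Z,\ \mathbb P\in\mathcal P,\ t\ge0.
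$$

**Lemma 1.** *If $\Gamma$ is an excess bound, then every solution of (6) satisfies*

$$
F(\mathbf x,t)\triangleq\sup_{\mathbb P\in\mathcal P}\mathbb E_{\mathbb P}(L_{\mathbf x}-t)_+\le\Gamma(t),\qquad\forall t\ge0. \tag{7}
$$

*Proof:* Fix $\mathbb P$ and $t$. We may assume that $A=\{L_{\mathbf x}>t\}$ has probability $p>0$. Split $A$ into events $A_i$ according to the first row attaining the maximum. Put $\lambda_i=\mathbb P(A_i)/p$ and $\boldsymbol\delta=\sum_i\mathbb E[\boldsymbol\delta_i^r1_{A_i}]/p$. For every $(\mathbf z',\mathbf x')\in\mathcal Z$,

$$
p\big(-\boldsymbol\lambda^\top\mathbf z'-\boldsymbol\delta^\top\mathbf x'\big)\le\mathbb E[L_{\mathbf z',\mathbf x'}1_A]\le pt+\Gamma(t).
$$

Hence $pf(\boldsymbol\lambda,\boldsymbol\delta)\le pt+\Gamma(t)$. At $(\mathbf z,\mathbf x)$ the left side of the display equals $pt+\mathbb E(L_{\mathbf x}-t)_+$. By (6), it is at most $pf(\boldsymbol\lambda,\boldsymbol\delta)$. Q.E.D.

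Integrating (1) shows that $G$ is always an excess bound. Appendix A shows that $G/(4\mathfrak P)$ is one in the mean-variance model. Unless stated otherwise, we therefore take

$$
\Gamma=G/(4\mathfrak P)\ \text{ in the mean-variance model},\qquad \Gamma=G\ \text{ in the other models}. \tag{8}
$$

The next four theorems hold for every envelope, every $s>0$ and every solution $\mathbf x$ of (7). By Lemma 1 they hold for every solution of (6).

**Theorem 2 (Mean-Variance Model).**
$$V_{\mathbf x}(s)\le\frac{\mathfrak Q^*(s)}{4(1-\gamma)}.$$

**Theorem 3 (Gaussian Model).** *If $0<p<1$ and $\mathfrak Q^*(s)\le p$, then*
$$V_{\mathbf x}(s)\le1-\Phi\Big(\frac{\varphi(\Phi^{-1}(1-p))}{p}\Big).$$
*The right side is $(1/e+o(1))p$ as $p\to0$.*

**Theorem 4 (Log-Concave Model).** *If $0<p<1$ and $\mathfrak Q^*(s)\le p$, then*
$$V_{\mathbf x}(s)\le1-e^{-1}(1-p)^{1-1/p}=p/2+O(p^2).$$

**Theorem 5 (General Model).** $V_{\mathbf x}(s)\le\mathfrak Q^*(s)$.

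In the notation of Table 1, each theorem says that $V_{\mathbf x}(s)\le h(\mathfrak Q^*(s))$. No bound depends on $m$, $n$, $d$ or the matrices $H_i$.

### 3.3. Exponential and inverse-square envelopes

For the envelopes of Section 2, the whole error can be absorbed into the right-hand sides.

**Corollary 1.** *Let $0<\gamma<1$ and $\alpha>0$. Use the tail (5) in the mean-variance model, with $\tau=1/(4(1-\gamma))$. Use the tail (4) in the other models, with $\tau=\sup_{0<p\le e\gamma}h(p)/p$. Then every solution of (6) or (7) satisfies*

$$
V_{\mathbf x}(s+\tau/\alpha)\le\mathfrak Q(s),\qquad\forall s\ge0.
$$

*In each model, $\tau\to\chi$ as $\gamma\to0$.*

*Remark 1.* In two models the constant $\chi$ cancels the factor in (4) or (5). For all $s\ge1/\alpha$, the Gaussian model with tail (4) gives $V_{\mathbf x}(s)\le e\tau\,\mathfrak Q(s)$, and $e\tau\to1$. For the same $s$, the mean-variance model with tail (5) gives $V_{\mathbf x}(s)\le\mathfrak Q(s)/(1-\gamma)$.

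## 4. Computational Tractability

We do not claim that $f$ can be evaluated efficiently. The guarantees need only the explicit convex constraint (7), and we optimize over that instead.

**Condition 2 (Tractability).**

- The data are rational, and $\Gamma$ in (8) is finite and computable to any accuracy in polynomial time.
- The model is the mean-variance one, or $\mathcal P$ is a single law that can be sampled in polynomial time.
- An integer $B\ge1$ is given with $\sup_{\mathbb P}\mathbb E_{\mathbb P}Z^2\le B^2$, where $Z=\max_i(|b_i|+\|\mathbf a_i+\boldsymbol\delta_i^r\|_1)$.

**Theorem 6.** *Assume Conditions 1 and 2, and let (2) be feasible with optimal value $\mathrm{OPT}$. Let $\epsilon\in(0,1)$. In time polynomial in the input size, $B$ and $1/\epsilon$, and with probability at least $1-\epsilon$, one can find $\mathbf x\in X$ with*

$$
\mathbf c^\top\mathbf x\le\mathrm{OPT}+\epsilon,\qquad F(\mathbf x,t)\le\Gamma(t)+\epsilon^2\quad\forall t\ge0.
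$$

*This point satisfies $V_{\mathbf x}(s+\epsilon)\le\max\{h(\mathfrak Q^*(s)),\epsilon\}$ for all $s>0$. In the setting of Corollary 1, it satisfies $V_{\mathbf x}(s+\tau/\alpha+\epsilon)\le\max\{\mathfrak Q(s),\epsilon\}$ for all $s\ge0$.*

## 5. Tightness of the bounds

Each of the three structured models has an extremal tail shape:

$$
k(y)=(1-y/2)_+\ \text{(log-concave)},\qquad k(y)=e^{-y}\ \text{(Gaussian)},\qquad k(y)=(1+y)^{-2}\ \text{(mean-variance)}.
$$

In each case $k(0)=\int_0^\infty k=1$ and $k(1)=\chi$. A *mixture* is a function

$$
S(y)=\int_{(0,\infty]}k(y/\omega)\,\nu(d\omega),\qquad y\ge0,
$$

where $\nu$ is a finite measure. It is a *finite mixture* if $\nu$ is supported on finitely many points of $(0,\infty)$.

We call the envelope *regular* if $\mathfrak Q$ is a mixture. In the general model we call every envelope regular. The regular tails in the other models are as follows.

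- *Log-concave:* the continuous convex tails.
- *Gaussian:* the completely monotone tails, by Bernstein's theorem. These include $\gamma e^{-\alpha s}$ and $\gamma(1+\alpha s)^{-a}$ for $a>0$.
- *Mean-variance:* the scale mixtures of (5), including constants.

**Theorem 7.** *Fix a model, a regular envelope, $s>0$, and $0\le\beta<\underline h(\mathfrak Q^*(s))$.*

*(a) There is an instance in which some convex combination $\mathbf x$ of solutions of (1) has $V_{\mathbf x}(s)>\beta$.*

*(b) Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm returns, for every feasible instance of (2), a point $\mathbf x\in X$ with $V_{\mathbf x}(s)\le\beta$. The same holds for bounded-error randomized algorithms unless $\mathrm{NP}\subseteq\mathrm{BPP}$.*

*The instances have polynomially bounded $B$. They have one row and finitely many scenarios in the general model, independent rows in the log-concave and Gaussian models, and uncorrelated rows in the mean-variance model.*

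If $\gamma>0$, then $\mathfrak Q^*(s)\ge G(s)/s\to\infty$ as $s\to0$. So for every non-zero regular tail, exact equivalence fails on some instance.

**Corollary 2.** *In the setting of Corollary 1, let $0<\tau'<\chi$. Then both parts of Theorem 7 hold with $s=\tau'/\alpha$ and $\beta=\gamma$. This is true for every $\gamma\in(0,1)$ in the general and mean-variance models, and for all sufficiently small $\gamma$ in the other two.*

*Proof:* By (4) and (5), $\mathfrak Q^*(\tau'/\alpha)=\gamma/\tau'$. Since $\chi/\tau'>1$, we have $\underline h(\gamma/\tau')>\gamma$ in the stated ranges. Q.E.D.

Thus, as $\gamma\to0$, the optimal shifts of the right-hand sides are $1$, $1/2$, $1/e$ and $1/4$ in units of $1/\alpha$.

*Remark 2.* An ordinary joint chance constraint has the constant tail $\mathfrak Q\equiv\gamma>0$. This tail is regular, and $\mathfrak Q^*\equiv\infty$. Suppose some point of $X$ fails with probability at most $\gamma$. For any fixed $\beta<1$, it is still NP-hard to find a point that fails with probability at most $\beta$, even with independent Gaussian rows. The decay of the envelope is what makes approximation possible.

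## 6. Envelopes of arbitrary shape

If the envelope is not regular, the noise may be unable to use the whole permitted tail. For the three structured models, define

$$
\mathfrak Q^\circ(s)=\sup\{S^*(s):\ S\text{ is a finite mixture and }S\le\mathfrak Q\}\ \le\ \mathfrak Q^*(s).
$$

**Theorem 8.** *In these models, Theorem 7 holds for every envelope with $\mathfrak Q^\circ$ in place of $\mathfrak Q^*$. Conversely, for all $s>0$, every solution of (6) satisfies*

$$
V_{\mathbf x}(s)\le\frac{\mathfrak Q^\circ(s)}{4(1-\gamma)}\quad\text{(mean-variance)},\qquad
V_{\mathbf x}(s)\le h\Big(\frac{\mathfrak Q^\circ(s)}{1-\gamma}\Big)\quad\text{(log-concave)}.
$$

In the mean-variance model, this determines the best guarantee of a convex relaxation within the factor $1/(1-\gamma)$, for every envelope and every level.

## 7. Conclusion

The link between envelope constraints and comprehensive robustness extends to arbitrarily correlated groups. It is exact when the envelope constraint is convex. Otherwise it loses an explicit amount that does not grow with the problem size, and for regular envelopes the leading constant of that loss cannot be improved.

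Two questions remain open. In the Gaussian and log-concave models our bounds agree only to first order. At $p=0.05$, for example, the best guarantee for a regular envelope lies in $[0.0182,0.0196]$ and $[0.0246,0.0252]$, respectively. We also have no matching bounds for Gaussian noise when the tail is not completely monotone.

## Appendix A: Proofs of results in Section 3

### A.1. Proof of Theorem 1

Constraint (6) says that $-\boldsymbol\lambda^\top\mathbf z-\boldsymbol\delta^\top\mathbf x\le f(\boldsymbol\lambda,\boldsymbol\delta)$ for all $(\boldsymbol\lambda,\boldsymbol\delta)$. This defines a convex set containing $\mathcal Z$. Every pair $(\mathbf z,\mathbf x)$ arises from some data, so the first claim and the "only if" part follow.

Now suppose $\mathcal Z$ is convex. It is closed, because $\mathbb P[L_{\mathbf z,\mathbf x}\le s]$ is upper semicontinuous in $(\mathbf z,\mathbf x)$ by Fatou's lemma. It is also preserved by increasing $\mathbf z$. Hence

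$$
\varrho(\mathbf z,\mathbf x)=\inf\{u:(\mathbf z+u\mathbf 1,\mathbf x)\in\mathcal Z\}
$$

is a closed convex function with $\mathcal Z=\{\varrho\le0\}$. It is finite at the origin, and it never equals $-\infty$ because $\mathfrak P(0)>0$. So it is the supremum of its affine minorants $-\boldsymbol\lambda^\top\mathbf z-\boldsymbol\delta^\top\mathbf x-a$.

The function $\varrho$ is non-increasing in $\mathbf z$, and $\varrho(\mathbf z+u\mathbf 1,\mathbf x)=\varrho(\mathbf z,\mathbf x)-u$. Therefore each minorant has $\boldsymbol\lambda\in\Delta_m$. Each is non-positive on $\mathcal Z$, so $a\ge f(\boldsymbol\lambda,\boldsymbol\delta)$. At a solution of (6) all minorants are thus non-positive, and $\varrho\le0$. Q.E.D.

### A.2. Proofs of Theorems 2 to 5

We begin with the mean-variance model. Let $\mu$ have mean $0$ and covariance $C\preceq I$. For $0<\eta<1$, the law $(1-\eta)\mu+\eta\,\mathcal N\big(0,(I-(1-\eta)C)/\eta\big)$ belongs to $\mathcal P$. Letting $\eta\to0$ gives

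$$
V_{\mathbf z,\mathbf x}(s)\ge\mu[L_{\mathbf z,\mathbf x}>s]. \tag{9}
$$

**Lemma 2.** *In the mean-variance model, let $(\mathbf z,\mathbf x)\in\mathcal Z$, $\mathbb P\in\mathcal P$ and $t\ge0$. There is a finite mixture $S\le\mathfrak Q/\mathfrak P$ with $\mathbb E_{\mathbb P}(L_{\mathbf z,\mathbf x}-t)_+\le G_S(t)/4$. In particular, $G/(4\mathfrak P)$ is an excess bound.*

*Proof:* Write $L=L_{\mathbf z,\mathbf x}$ and $\mathbf v_i=-H_i^\top\mathbf x$. We first show that, for finitely many points $\mathbf y_j$, weights $\rho_j>0$ and $s\ge0$,

$$
L(\mathbf y_j)>s\ \ \forall j,\quad C\triangleq\sum_j\rho_j\mathbf y_j\mathbf y_j^\top\preceq I
\qquad\Longrightarrow\qquad \rho\triangleq\sum_j\rho_j\le\frac{\mathfrak Q(s)}{\mathfrak P(s)}. \tag{10}
$$

Let $\bar{\mathbf y}=\sum_j\rho_j\mathbf y_j$. By Cauchy–Schwarz, $\bar{\mathbf y}\bar{\mathbf y}^\top\preceq\rho C$. Put mass $\rho_j/(1+\rho)$ at $\mathbf y_j$ and mass $1/(1+\rho)$ at $-\bar{\mathbf y}$. This law has mean $0$ and covariance $(C+\bar{\mathbf y}\bar{\mathbf y}^\top)/(1+\rho)\preceq I$. By (9), $\rho/(1+\rho)\le\mathfrak Q(s)$, which proves (10).

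Next split $\{L>t\}$ into events $A_i$ as in Lemma 1, and keep the indices with $p_i=\mathbb P(A_i)>0$. Put $\mathbf y_i=\mathbb E[\boldsymbol\zeta^r\mid A_i]$ and $u_i=\mathbf v_i^\top\mathbf y_i$. Then

$$
\sum_ip_i\mathbf y_i\mathbf y_i^\top\preceq I,\qquad u_i>z_i+t,\qquad \mathbb E(L-t)_+=\sum_ip_i(u_i-z_i-t).
$$

Each of these $z_i$ is positive. If $z_i<0$, the point $\mathbf 0$ with a large weight contradicts (10) at $s=0$. If $z_i=0$, so does the point $\eta\mathbf y_i$ with weight $p_i/\eta^2$, for small $\eta>0$.

For $s\ge0$ and $\theta>1$, take the points $\theta(z_i+s)\mathbf y_i/u_i$ with weights $p_iu_i^2/(\theta(z_i+s))^2$. Row $i$ exceeds $s$ at the $i$th point, and the second-moment matrix is $\sum_ip_i\mathbf y_i\mathbf y_i^\top$. Applying (10) and letting $\theta\downarrow1$ gives

$$
S(s)\triangleq\sum_i\frac{p_iu_i^2}{(z_i+s)^2}\le\frac{\mathfrak Q(s)}{\mathfrak P(s)},\qquad\forall s\ge0.
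$$

This $S$ is a finite mixture. Since $u^2\ge4a(u-a)$ for all real $u$ and $a$,

$$
G_S(t)=\sum_i\frac{p_iu_i^2}{z_i+t}\ge4\,\mathbb E(L-t)_+.
$$

Finally, $G_S(t)\le G(t)/\mathfrak P(t)$ because $\mathfrak P$ is non-decreasing. Q.E.D.

For the log-concave and Gaussian models we use the inequality

$$
g\big(\mathbb P(\theta K_0+(1-\theta)K_1)\big)\ge\theta g(\mathbb P(K_0))+(1-\theta)g(\mathbb P(K_1)), \tag{11}
$$

for closed convex sets $K_0,K_1$ of positive probability and $0<\theta<1$. With $g=\log$ it holds for log-concave laws (see Prékopa 1995). With $g=\Phi^{-1}$ it holds for the standard Gaussian law (Ehrhard 1983).

**Lemma 3.** *Let $\mathbb P$ satisfy (11) for one of these two functions $g$, and let $L:\mathbb R^d\to\mathbb R$ be convex. Suppose $\mathbb E(L-t)_+\le p(s-t)$ with $t\le s$ and $0<p<1$. Then*

$$
\mathbb P[L\le s]\ \ge\ u^*\triangleq g^{-1}\Big(\frac1p\int_{1-p}^1g(u)\,du\Big).
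$$

*Proof:* Let $q(u)=\min\{y:\mathbb P[L\le y]\ge u\}$ for $0<u<1$. Given $u_0,u_1$, put $K_j=\{L\le q(u_j)\}$. On $\theta K_0+(1-\theta)K_1$ we have $L\le\theta q(u_0)+(1-\theta)q(u_1)$. So (11) gives

$$
q\big(g^{-1}(\theta g(u_0)+(1-\theta)g(u_1))\big)\le\theta q(u_0)+(1-\theta)q(u_1).
$$

That is, $q\circ g^{-1}$ is convex. By Jensen's inequality,

$$
q(u^*)\le\frac1p\int_{1-p}^1q(u)\,du\le t+\frac{\mathbb E(L-t)_+}{p}\le s.\qquad\text{Q.E.D.}
$$

*Proof of Theorems 2 to 5:* By continuity of the bounds, it suffices to treat a finite $p>\mathfrak Q^*(s)$. Choose $t\in[0,s]$ with $G(t)\le p(s-t)$. If $t=s$, then (7) gives $V_{\mathbf x}(s)=0$.

If $t<s$, Markov's inequality gives $V_{\mathbf x}(s)\le\Gamma(t)/(s-t)$, which proves Theorems 2 and 5. Theorems 3 and 4 follow from Lemma 3, because

$$
\int_{1-p}^1\Phi^{-1}(u)\,du=\varphi(\Phi^{-1}(1-p)),\qquad\int_{1-p}^1\log u\,du=-p-(1-p)\log(1-p).
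$$

The expansion in Theorem 4 is Taylor's formula. For the one in Theorem 3, a change of variable gives, for $r>0$ and real $y$,

$$
1-\Phi\Big(r+\frac yr\Big)=\frac{\varphi(r)}r\int_y^\infty e^{-v-v^2/(2r^2)}\,dv. \tag{12}
$$

Take $r=\Phi^{-1}(1-p)$. At $y=0$, (12) gives $\varphi(r)/p=r+1/r+O(r^{-3})$. Applying (12) at $y=1+O(r^{-2})$ then gives $h(p)/p\to1/e$. Q.E.D.

Since $u^*\ge1-p$, we also have $h(p)\le p$ in the log-concave and Gaussian models.

### A.3. Proof of Corollary 1

By scaling, take $\alpha=1$. In the mean-variance model,

$$
\Gamma(t)=\frac{\gamma}{4\big(1+t-\gamma/(1+t)\big)}\le\frac{\gamma}{4(1-\gamma+t)}.
$$

Apply Markov's inequality with $t=s/2$. The numbers $2(1-\gamma)$ and $2\tau$ have product $1$, and hence sum at least $2$. Therefore

$$
V_{\mathbf x}(s+\tau)\le\frac{\Gamma(s/2)}{\tau+s/2}\le\frac{\gamma}{(2(1-\gamma)+s)(2\tau+s)}\le\frac\gamma{(1+s)^2}.
$$

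In the other models $1/e\le\chi\le\tau\le1$. For $y\ge\tau$, (4) gives $\mathfrak Q^*(y)\le e\gamma$. Hence

$$
V_{\mathbf x}(y)\le h(\mathfrak Q^*(y))\le\tau\mathfrak Q^*(y)\le\gamma e^{\tau-y}.
$$

The last step uses $\tau e^{-\tau}\le ye^{-y}$ if $y\le1$, and $\tau e^{-\tau}\le1/e$ if $y\ge1$. The limit of $\tau$ follows from $h(p)/p\to\chi$. Q.E.D.

## Appendix B: Proof of results in Section 4

*Proof of Theorem 6:* Put $\eta=\epsilon^2/5$ and $\mathcal T=\{0,\eta,2\eta,\dots,\lceil B^2/\eta^2\rceil\eta\}$. On $[-1,1]^n$, the function $\mathbf x\mapsto L_{\mathbf x}$ is convex, bounded in absolute value by $Z$, and $Z$-Lipschitz in the maximum norm. So $F$ is convex and $B$-Lipschitz in $\mathbf x$, is $1$-Lipschitz in $t$, and is at most $B^2/t$. Since $\Gamma$ is non-increasing, it suffices to achieve

$$
F(\mathbf x,t)\le\Gamma(t)+4\eta,\qquad\forall t\in\mathcal T. \tag{13}
$$

Compute rationals $\hat\Gamma(t)\in[\Gamma(t),\Gamma(t)+\eta]$ for $t\in\mathcal T$.

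*A law that can be sampled.* Let $\hat F$ be the empirical version of $F$ from $N$ samples. Take a net of the cube with radius $\epsilon\eta/(4B)$ in the maximum norm. Let $K$ count the pairs consisting of a net point and an element of $\mathcal T$; then $\log K$ is polynomially bounded.

By symmetrization and the maximal inequality for sub-Gaussian variables (Boucheron et al. 2013), the expected maximum of $|\hat F-F|$ over these pairs is at most $2B\sqrt{2\log(2K)/N}$. Passing from the net to the cube adds at most $\epsilon\eta/2$. A polynomial $N$ makes the total at most $\epsilon\eta$. By Markov's inequality, $|\hat F-F|\le\eta$ on $X\times\mathcal T$ with probability at least $1-\epsilon$.

Minimize $\mathbf c^\top\mathbf x$ over $X$ subject to $\hat F(\mathbf x,t)\le\hat\Gamma(t)+\eta$ for $t\in\mathcal T$. This is a linear program of polynomial size. On the event above, it admits every feasible point of (2), and its solutions satisfy (13).

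*The mean-variance model.* Put $\mathbf v_i=-H_i^\top\mathbf x$. Duality for the moment problem (see Zymler et al. 2013) states that

$$
F(\mathbf x,t)=\inf\Big\{\operatorname{tr}Y:\ Y\succeq0,\ \ Y\succeq\begin{pmatrix}0&\mathbf v_i/2\\ \mathbf v_i^\top/2&-z_i-t\end{pmatrix}\ \forall i\Big\}.
$$

A large multiple of the identity is strictly feasible, and the trace bounds $Y$. So the convex Lipschitz function $\Psi(\mathbf x)=\max_{t\in\mathcal T}[F(\mathbf x,t)-\hat\Gamma(t)]$ can be evaluated to any accuracy in polynomial time. The ellipsoid method then minimizes it over a rational polytope to any accuracy (Grötschel et al. 1988).

For a trial cost $v$, minimize $\Psi$ within $\eta$ over $X\cap\{\mathbf c^\top\mathbf x\le v\}$, and estimate the value found within $\eta$. Accept $v$ if the estimate is at most $2\eta$. Every $v>\mathrm{OPT}$ is accepted, and every accepted $v$ yields a point satisfying (13). Bisection finds an accepted $v\le\mathrm{OPT}+\epsilon$.

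*The tail bounds.* If $\Gamma(t)\le p(s-t)$ with $t\le s$, then $F(\mathbf x,t)\le\max\{p,\epsilon\}(s+\epsilon-t)$. Apply Markov's inequality or Lemma 3 at the level $s+\epsilon$, with the choices of $t$ made in Appendix A. When Lemma 3 is used, recall that $h(\epsilon)\le\epsilon$. This gives both tail bounds. Q.E.D.

## Appendix C: Proof of results in Section 5

We build rows whose scales are linear in the decision. At the intended solutions the scales vary from row to row, and together they stay within the envelope. At fractional points nearly all scales are close to their mean, which produces a single extremal tail.

### C.1. Spread points and flat points

Fix non-negative rationals $w_1,\dots,w_J$ with mean $\bar w$, and a rational $\eta>0$. Given linear forms $W_i(\mathbf x)=\mathbf w_i^\top\mathbf x$ for $i=1,\dots,N$, we call $\mathbf x$

- *spread* if the list $(W_i(\mathbf x))_i$ has the same empirical distribution as $(w_j)_j$;
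- *flat* if $|W_i(\mathbf x)-\bar w|\le\eta$ for at least $(1-\eta)N$ indices.

We use the hardness of Label Cover (Arora et al. 1998, Raz 1998) in the following form. For every $\varepsilon>0$ there are an integer $R$ and a polynomial-time map from 3-CNF formulas to bipartite multigraphs with sides $U,U'$. All vertices of $U$ have the same positive degree, and each edge $e=(u,v)$ carries a map $\pi_e:\{1,\dots,R\}\to\{1,\dots,R\}$. A labeling $\ell$ *satisfies* $e$ if $\pi_e(\ell(u))=\ell(v)$. If the formula is satisfiable, some labeling satisfies all edges. Otherwise, no labeling satisfies more than an $\varepsilon$ fraction of them.

**Lemma 4.** *(a) There are linear forms on a simplex for which every vertex is spread and the barycenter is flat.*

*(b) From a 3-CNF formula one can compute, in polynomial time, a polytope $X\subseteq[0,1]^n$ and linear forms with the following properties. If the formula is satisfiable, some point of $X$ is spread. Otherwise every point of $X$ is flat.*

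*In both parts the norms $\|\mathbf w_i\|_1$ are bounded by a constant, and $N$ can be made larger than any prescribed constant.*

*Proof:* Let $\sigma_w^2$ be the variance of the list $(w_j)$, and choose $\varepsilon>0$ with $\varepsilon\sigma_w^2\le\eta^3$. Take the Label Cover instance for this $\varepsilon$. Let $X$ consist of the families $\mathbf x_u\in\Delta_R$, $u\in U\cup U'$, such that

$$
x_v(b)=\sum_{a:\,\pi_e(a)=b}x_u(a)\qquad\text{for every edge }e=(u,v)\text{ and label }b.
$$

For each $i=(u,j_1,\dots,j_R)\in U\times\{1,\dots,J\}^R$, put

$$
W_i(\mathbf x)=\sum_{a=1}^Rw_{j_a}x_u(a).
$$

A labeling that satisfies all edges gives a point of $X$ whose blocks are unit vectors. That point is spread.

Now suppose the formula is unsatisfiable, and let $\mathbf x\in X$. Label the vertices independently, drawing the label of $u$ from $\mathbf x_u$. The edge $e=(u,v)$ is satisfied with probability

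$$
\sum_ax_u(a)\,x_v(\pi_e(a))\ge\|\mathbf x_u\|_2^2.
$$

So the average of $\|\mathbf x_u\|_2^2$ over $U$ is at most $\varepsilon$. For a uniformly random index $i$, the entries $j_1,\dots,j_R$ are independent. Hence

$$
\frac1N\sum_i(W_i(\mathbf x)-\bar w)^2=\frac{\sigma_w^2}{|U|}\sum_{u\in U}\|\mathbf x_u\|_2^2\le\eta^3.
$$

By Chebyshev's inequality, $\mathbf x$ is flat.

For (a), use a single block $\Delta_R$ with $R\ge1/\varepsilon$, whose barycenter has squared norm $1/R$. To enlarge $N$, repeat all forms equally often. Q.E.D.

### C.2. Choosing the scales

Put $\kappa=-1/2$, $0$ and $1$ in the log-concave, Gaussian and mean-variance models, respectively. Extend $k$ to negative arguments by its defining formula, restricting to $y>-1$ when $\kappa=1$. For $t,y\ge0$ and $0<\omega<\infty$ with $k(t/\omega)>0$, substitution gives $\omega+\kappa t>0$ and

$$
k\Big(\frac y\omega\Big)=k\Big(\frac t\omega\Big)\,k\Big(\frac{y-t}{\omega+\kappa t}\Big). \tag{14}
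$$

**Lemma 5.** *Let $\mathfrak Q$ be a mixture and $0<p<\mathfrak Q^*(s)$. There are rationals $t\in[0,s)$, $M>0$ and $w_1,\dots,w_J\ge0$, with mean $\bar w>0$, such that*

$$
\frac MJ\sum_{j:\,w_j>0}k\Big(\frac{y-t}{w_j}\Big)\le\mathfrak Q(y)\quad\forall y\ge0,
\qquad\qquad M\,k\Big(\frac{s-t}{\bar w}\Big)>\chi p. \tag{15}
$$

*If $t>0$, then $w_j>\max\{0,\kappa t\}$ for all $j$.*

*Proof:* Round each scale of $\mathfrak Q$ down to the grid $\{0,2^{-l},2\cdot2^{-l},\dots,l\}$, and discard those rounded to zero. This gives finite mixtures $S_l\uparrow\mathfrak Q$ with rational scales.

We claim that $S_l^*(s)\to\mathfrak Q^*(s)$. Since $\mathfrak Q^*(s)>0$, we have $G(s)>0$. If $G(s)=\infty$, then $S_l^*(s)\ge G_{S_l}(s)/s\to\infty$. Otherwise $G_{S_l}/G\to1$ uniformly on $[0,s]$. This proves the claim.

Multiplying a suitable $S_l$ by a constant $\theta<1$ close to $1$, we obtain

$$
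S(y)=\sum_j\nu_jk(y/\omega_j),\qquad S\le\theta\mathfrak Q,\qquad M\triangleq S^*(s)>p.
$$

Because $G_S(s)>0$, the infimum defining $S^*(s)$ is attained at some $t<s$. The function $t'\mapsto G_S(t')-M(s-t')$ is non-negative on $[0,s]$ and vanishes at $t$. Hence $S(t)\le M$, with equality if $t>0$.

Define a random variable $W$ as follows. For each $j$ with $k(t/\omega_j)>0$, it equals $\omega_j+\kappa t$ with probability $\nu_jk(t/\omega_j)/M$. It equals $0$ with the remaining probability $1-S(t)/M$. By (14) and $\int_0^\infty k=1$,

$$
M\,\mathbb E\Big[k\Big(\frac{y-t}W\Big);\,W>0\Big]\le S(y)\quad\forall y\ge0,\qquad\quad M\,\mathbb EW=G_S(t). \tag{16}
$$

Thus $\mathbb EW=s-t$, and $Mk((s-t)/\mathbb EW)=\chi M>\chi p$.

It remains to make the parameters rational. If $t>0$, move $t$ to a nearby rational, reset $M=S(t)$, and redefine $W$. Then (16) still holds, and the strict inequality persists by continuity. The values of $W$ are now rational.

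Finally, replace $M$ and the positive probabilities by nearby rationals, keeping total probability one. The slack $\theta<1$ absorbs this change. Listing the values of $W$ with the appropriate multiplicities gives $w_1,\dots,w_J$. Q.E.D.

### C.3. Proof of Theorem 7

In each model we choose a list $(w_j)$ and a number $\eta$, depending only on $\mathfrak Q$, $s$ and $\beta$. We then turn the forms of Lemma 4 into an instance with the following property:

$$
\text{every spread point satisfies (1), and every flat point has }V_{\mathbf x}(s)>\beta. \tag{17}
$$

Part (a) then follows from Lemma 4(a). For part (b), run the supposed algorithm, with its time bound, on the instance built from a formula. Accept if it returns a point of $X$ that is not flat. By (17) and Lemma 4(b), this decides satisfiability. It remains to establish (17).

*The general model.* Choose a rational $p$ with $\beta<p<\min\{1,\mathfrak Q^*(s)\}$. Let $\bar q(v)=\inf\{y\ge0:\mathfrak Q(y)\le v\}\in[0,\infty]$. By right-continuity, $\bar q(v)>y$ if and only if $\mathfrak Q(y)>v$. Hence $G(t)=\int_0^1(\bar q(v)-t)_+\,dv$.

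We have $\int_0^p\bar q>ps$. Otherwise $t=\bar q(p)$ would satisfy $t\le s$ and $G(t)=\int_0^p(\bar q-t)\le p(s-t)$, contradicting $p<\mathfrak Q^*(s)$. The lower Riemann sums of the monotone function $\bar q$ converge to its integral. So for large $J$ there are rationals $0\le w_j\le\bar q(jp/J)$ with $\bar w>s$.

Use one row with $\mathbf a=\mathbf 0$ and $b=0$. Let the noise equal $-\mathbf w_i$ with probability $p/N$ for each $i$, and $\mathbf 0$ otherwise.

At a spread point, $V_{\mathbf x}(y)=(p/J)\,\#\{j:w_j>y\}$. This is at most $\mathfrak Q(y)$, because $w_j>y$ implies $jp/J<\mathfrak Q(y)$. At a flat point, $V_{\mathbf x}(s)\ge(1-\eta)p>\beta$, provided $\eta<\bar w-s$ is small enough.

*The other models.* Choose $0<p<\mathfrak Q^*(s)$ with $\underline h(p)>\beta$, and apply Lemma 5. Use $m=d=N$, and let the violation of row $i$ be

$$
t+W_i(\mathbf x)\,T_i,\qquad T_i=c_0+c_1\zeta_i^r.
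$$

That is, $b_i=t$, $\mathbf a_i=-c_0\mathbf w_i$ and $\boldsymbol\delta_i^r=-c_1\zeta_i^r\mathbf w_i$. The variables $T_i$ are chosen as follows.

- *Log-concave:* $T_i=2-(2N/M)\zeta_i^r$, with $\boldsymbol\zeta^r$ uniform on $[0,1]^N$.
- *Gaussian:* $T_i=r(\zeta_i^r-r)$, where $r>0$ is a rational with $(1-1/N)M/N\le\varphi(r)/r\le M/N$.
- *Mean-variance:* $T_i=\sigma\zeta_i^r-1$, where $\sigma>0$ is a rational with $(1-1/N)M/N\le\sigma^2\le M/N$.

Bisection finds $r$ and $\sigma$ in polynomial time, and $B$ is polynomial in $N$. For all $y$ in the domain of $k$ and all $\mathbb P\in\mathcal P$,

$$
\mathbb P[T_i>y]\le\frac MN\,k(y). \tag{18}
$$

This is a direct computation in the first case, follows from (12) in the second, and is Chebyshev's inequality in the third.

Let $\mathbf x$ be spread. A row with $W_i(\mathbf x)=0$ occurs only when $t=0$, and is never violated. For the other rows, $(y-t)/W_i(\mathbf x)$ lies in the domain of $k$ for every $y\ge0$. The union bound, (18) and (15) give $V_{\mathbf x}(y)\le\mathfrak Q(y)$.

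Let $\mathbf x$ be flat, with $\eta<\min\{1,\bar w\}$, and put $y_\eta=(s-t)/(\bar w-\eta)>0$. At least $(1-\eta)N$ rows have $W_i(\mathbf x)\ge\bar w-\eta$. If $T_i>y_\eta$ for one of them, then $L_{\mathbf x}>s$.

In the log-concave and Gaussian models the $T_i$ are independent, and $N\,\mathbb P[T_i>y_\eta]\to Mk(y_\eta)$ as $N\to\infty$. Uniformly over flat points, therefore,

$$
V_{\mathbf x}(s)\ge1-\exp\big(-(1-\eta)Mk(y_\eta)\big)-o(1).
$$

In the mean-variance model, put

$$
D=\frac{1+y_\eta}{\sigma},\qquad\rho=\min\Big\{\frac1N,\ \frac{1-\eta}{D^2}\Big\}.
$$

Let $\mu$ put mass $\rho$ at $\rho^{-1/2}(\mathbf e_i-\rho\mathbf 1)$ for each $i$, and the remaining mass at $-\rho^{1/2}\mathbf 1$. Its mean is $0$ and its covariance is $I-\rho\mathbf 1\mathbf 1^\top\preceq I$.

The $i$th coordinate of the $i$th atom is at least $D(1-1/N)/\sqrt{1-\eta}$. For large $N$ this exceeds $D$, so $T_i>y_\eta$ at that atom. By (9),

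$$
V_{\mathbf x}(s)\ge(1-\eta)N\rho=(1-\eta)\min\{1,(1-\eta)Mk(y_\eta)\}-o(1).
$$

By (15), $Mk(y_\eta)$ tends to a limit above $\chi p$ as $\eta\to0$. Fix $\eta$ small, and then require $N$ to exceed a suitable constant. In all three models this gives $V_{\mathbf x}(s)>\beta$, which proves (17). Q.E.D.

## Appendix D: Proof of results in Section 6

*Proof of Theorem 8:* Let $\mathcal S$ be the convex set of finite mixtures $S\le\mathfrak Q$. Each $S\in\mathcal S$ is a regular tail, and every point feasible for $S$ is feasible for $\mathfrak Q$. Applying Theorem 7 to $S$ proves the lower bounds.

For the upper bounds, put $G^\circ(t)=\sup_{S\in\mathcal S}G_S(t)$. In the mean-variance model, the mixture in Lemma 2 satisfies $(1-\gamma)S\in\mathcal S$. Hence $G^\circ/(4(1-\gamma))$ is an excess bound.

In the log-concave model, fix $(\mathbf z,\mathbf x)\in\mathcal Z$ and $\mathbb P\in\mathcal P$, and let $\Lambda(y)=-\log\mathbb P[L_{\mathbf z,\mathbf x}\le y]$. Since $v\le-\log(1-v)\le v/(1-v)$ for $0\le v<1$,

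$$
\mathbb P[L_{\mathbf z,\mathbf x}>y]\le\Lambda(y)\le\frac{\mathfrak Q(y)}{1-\gamma},\qquad\forall y\ge0.
$$

By (11), $\Lambda$ is convex. It is also right-continuous and decreases to zero. Therefore

$$
\Lambda(y)=\int_{(0,\infty)}(u-y)_+\,d\Lambda'(u)=\int_{(0,\infty)}k(2y/u)\,u\,d\Lambda'(u)
$$

is a mixture. As in Lemma 5, $(1-\gamma)\Lambda$ is an increasing limit of members of $\mathcal S$. Integrating from $t$ shows that $G^\circ/(1-\gamma)$ is an excess bound.

Now let $p>\mathfrak Q^\circ(s)$ be finite. For each $S\in\mathcal S$,

$$
\min_{0\le t\le s}\big[G_S(t)-p(s-t)\big]\le0.
$$

The bracket is continuous and affine in $S\in L^1(\mathbb R^+)$, and continuous and convex in $t$ on a compact interval. By the minimax theorem of Sion (1958), a single $t\in[0,s]$ satisfies $G^\circ(t)\le p(s-t)$.

Apply Lemma 1 with the excess bounds just found. Then use Markov's inequality in the mean-variance model and Lemma 3 in the log-concave model, as in Appendix A. Letting $p\downarrow\mathfrak Q^\circ(s)$ completes the proof. Q.E.D.
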